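\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}

\title{The Joint Error Distribution in Lattice Ordered Response Models without Exclusive Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In lattice ordered response models, the joint distribution of the errors is known to be identified when all equations but one have an exclusive covariate with large support. We determine what can be learned when the only continuous covariate is shared by the equations. In the bivariate model the data then reveal the joint c.d.f.\ on $N$ parallel lines, one for each pair of thresholds and each value of the discrete covariates. We bound the size of the identified set from above and below in terms of how closely these lines follow an arithmetic progression. For equally spaced thresholds with commensurate spacings the size is of order $N^{-1/2}$. For generic thresholds it is $N^{-2}$ up to logarithms, which is the smallest possible order, with no restriction on the competing distributions. In the generic case we construct a confidence band that is valid at every sample size $n$ and has width $N^{-2}+n^{-1/3}$ up to logarithms. We also bound the identified set for any number of equations.

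\textbf{Keywords}: Ordered response, lattice structure, exclusion restrictions, partial identification, copula bounds

\textbf{JEL Classification}: C14, C31, C35
\end{abstract}

\section{Introduction}

Multivariate ordered response models describe several graded decisions through latent processes that cross thresholds \citep{AS70,Mu84,GH10}. When the thresholds in one dimension do not depend on the responses in the others, all conditional dependence between decisions comes from the errors. Their joint cumulative distribution function (c.d.f.) $F$ is then needed to predict how joint outcomes react to a policy that shifts one process.

\citet{KM25} call these lattice models and study them without parametric assumptions on $F$. They identify index parameters, thresholds and marginal distributions one dimension at a time. To identify $F$ they assume that $D-1$ of the $D$ processes have an exclusive covariate with sufficiently large support. Exclusive covariates also underlie the non-lattice analysis of \citet{KM26}. Such covariates are often unavailable. In the health and happiness application of \citet{KM25}, age is the only covariate that is not a dummy, and it enters both equations. Their DGP 3, where the two indices coincide, is an example in which everything except $F$ is identified. How much is lost in these cases was left open.

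With one shared continuous covariate and $D=2$, the data reveal $F$ on finitely many parallel lines. This is a problem of bounding a copula from its values on a set. Sharp bounds are known when the set is the diagonal \citep{FN02,KMS24}, and \citet{GMF20} treat binary responses without covariates. For a general set, \citet{Ta11} derives bounds from the monotonicity and Lipschitz continuity of copulas. These need not be sharp \citep{BKLP22}. For lines at distance $\Delta$ from each other they determine $F$ to within order $\Delta$.

We show that the true order ranges from $\Delta$ to $\Delta^2$, and that the arithmetic of the thresholds decides where it falls. If the lines are close to an arithmetic progression with step $1/\omega$ over a range of length $R$, an oscillation of height $R/\omega$ can be added to $F$ without changing any choice probability. Our main theorem shows that, up to logarithms, this is the only obstacle. Consider two responses with about $M$ categories each. If the thresholds are equally spaced and the ratio of the two spacings is rational, the identified set has size of order $M^{-1}$. For almost every other ratio, and for randomly placed thresholds, it has size $M^{-4+o(1)}$. Discrete covariates add lines and shrink the set further.

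The proof uses the fact that $F$ gives nonnegative probability to rectangles. In coordinates along and across the lines, this makes $F$ the solution of a wave equation with a forcing term of one sign. The role of commensurate lengths for vibrating strings is classical \citep{BD39,DZ06}, and we borrow that idea. The additional work here is to obtain uniform bounds for an arbitrary set of lines when the forcing is an arbitrary positive measure.

The gain survives sampling error. With binary responses and freely varying indices, the model is the bivariate current status model. There, \citet{So01} proves a local minimax lower bound of order $n^{-1/3}$, and \citet{GW13} obtain this rate globally up to logarithms. We show that $n^{1/6}$ generic lines suffice to attain it uniformly, up to logarithms, without an exclusive covariate.

Section \ref{sec:model} states the model. Section \ref{sec:semi} gives the results on identification and estimation, and Section \ref{sec:concl} concludes. All proofs are in the Appendix.

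\section{Model formulation}\label{sec:model}

In dimension $d=1,\dots,D$ the response $Y_d$ takes values in $\{1,\dots,M_d\}$ and is generated by a latent process $Y_d^*$.

\begin{definition}[Lattice model]
There are thresholds $-\infty=\alpha^{(d)}_0<\alpha^{(d)}_1<\dots<\alpha^{(d)}_{M_d}=+\infty$ such that $Y_d=j$ if and only if $\alpha^{(d)}_{j-1}<Y^*_d\le\alpha^{(d)}_j$.
\end{definition}

We take $D=2$ except in Theorem \ref{th:D} and its discussion.

\section{Semiparametric specification}\label{sec:semi}

Let $Y_d^*=x_d\beta_d+\varepsilon_d$. The errors have joint c.d.f.\ $F$ and marginal c.d.f.s $F_d$.

\begin{assumption}\label{a:ind}
$\varepsilon$ is independent of the covariates $x$.
\end{assumption}

\begin{assumption}\label{a:design}
$x_1\beta_1=v$ and $x_2\beta_2=v-\gamma_z$, where $z$ takes each of the values $1,\dots,G$ with positive probability, and $v$ has support $\R$ given $z$.
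\end{assumption}

This describes a model with one continuous covariate that matters in both equations and any finitely supported covariates, whose cells are indexed by $z$. The continuous covariate is given the coefficient one in both equations by normalizing scales and, if necessary, reversing the order of a response. Locations are normalized by fixing one threshold in each dimension. DGP 3 of \citet{KM25} has $G=1$.

\subsection{Identification}

As a function of the shared covariate, each cumulative marginal choice probability is a reflected translate of $F_d$. Hence the parameters and the marginals are identified, as in Theorems 1--3 of \citet{KM25}. The remaining information is
\[
P(Y_1\le j,\,Y_2\le k\mid x)=F\big(\alpha^{(1)}_j-v,\ \alpha^{(2)}_k+\gamma_z-v\big).
\]
As $v$ varies, the argument traces the line $t_2-t_1=c$ with \emph{offset} $c=\alpha^{(2)}_k-\alpha^{(1)}_j+\gamma_z$. Let $\cC$ be the set of finite offsets. Counted with multiplicity, their number is
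\[
N=(M_1-1)(M_2-1)\,G .
\]
When the marginals are continuous, the identified set $\cF$ consists of all c.d.f.s $F'$ that have marginals $F_1,F_2$ and agree with $F$ on these lines.

Fix nondegenerate compact intervals $U,I$ and a margin $r\in(0,1]$. We study $F$ on
\[
B=\{t:\ t_1\in U,\ t_2-t_1\in I\},\qquad\text{and write } I^+=I+[-2r,2r].
\]

\begin{assumption}\label{a:dens}
The true $F,F_1,F_2$ have densities bounded by $\bar f$, and the density of $F$ is at least $\underline f>0$ on $B$.
\end{assumption}

Assumption \ref{a:dens} is not imposed on the other members of $\cF$, which may be singular. We measure the size of the identified set by
\[
W=\sup_{F'\in\cF}\ \sup_{t\in B}|F'(t)-F(t)| .
\]
The largest distance on $B$ between the sharp upper and lower bounds for $F$ lies between $W$ and $2W$. Let $W_0\le W$ be the same supremum over those $F'\in\cF$ that have a density bounded by $2\bar f$.

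Let $\Delta(I)$ be the length of the longest open subinterval of $I$ that contains no offset. Let $\|y\|$ be the distance from a real number $y$ to the nearest integer.

\begin{definition}[Resonance]\label{d:res}
For $s\ge0$, a frequency $\omega$ is $s$-resonant on an interval $J$ if
\[
\|\omega(c-c')\|\le\frac{s+|c-c'|}{|J|}\qquad\text{for all }c,c'\in\cC\cap J .
\]
Let $\cR_s(I)$ be the supremum of $|J|/\omega$ over intervals $J\subset I$ and frequencies $\omega\ge1/(4\Delta(I))$ that are $s$-resonant on $J$. Write $\cR(I)=\cR_0(I)$ and $\cR^*(I)=\cR_{\Delta(I)}(I)$.
\end{definition}

Resonance says that the offsets in $J$ lie on a progression with step $1/\omega$, which may drift by one step over the length of $J$. The index $\cR$ is the largest product of such a step and such a length. It depends only on identified parameters. Taking $|J|=\Delta(I)$ and $\omega=1/(4\Delta(I))$ gives the first of the inequalities
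\begin{equation}\label{eq:range}
4\Delta(I)^2\le\cR(I)\le\cR^*(I)\le4|I|\,\Delta(I).
\end{equation}

\begin{theorem}\label{th:main}
Suppose Assumptions \ref{a:ind}--\ref{a:dens} hold, and let $L=\log(2+1/\Delta(I^+))$. There is a constant $C$, depending only on $\underline f,\bar f,U,I,r$, such that for every set of offsets:
\begin{itemize}
\item[(a)] $W\ge W_0\ge C^{-1}\cR(I)$;
\item[(b)] $W_0\le C\,\cR(I^+)L^2$ and $W\le C\,\cR^*(I^+)L^2$.
\end{itemize}
\end{theorem}

Apart from the margin and the factor $L^2$, the index $\cR$ thus gives the order of $W_0$ for every configuration of thresholds. It also gives the order of $W$ when the gaps between offsets are comparable. Indeed, if distinct offsets in $I^+$ are at least $\Delta(I^+)/\kappa$ apart, shortening $J$ by the factor $1+\kappa$ shows that $\cR^*(I^+)\le(1+\kappa)\cR(I^+)$. Since $\Delta(I)\ge|I|/(N+1)$, part (a) and (\ref{eq:range}) also give, for every design,
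\begin{equation}\label{eq:floor}
W\ge C^{-1}N^{-2}.
\end{equation}

To see why progressions matter, consider $\cos(2\pi\omega t_2)-\cos(2\pi\omega t_1)$. It vanishes on every line whose offset is a multiple of $1/\omega$. Its mixed derivative is zero, so adding it to $F$ changes the probability of no bounded rectangle. To preserve the marginals it must be tapered. Tapering a wave of height $a$ over a distance $R$ changes the density by about $a\omega/R$, so heights of order $R/\omega$ are feasible. Part (b) says that no other construction does substantially better.

The proof of (b) uses only the portions of the lines near $B$. It therefore also applies when $v$ has bounded support, provided that the parameters and the marginals near $B$ are identified and $\cC$ includes only lines observed across a fixed neighborhood of $B$.

We illustrate the theorem with two data-generating processes (DGPs). In both, $F$ is fixed and the number of lines grows.

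In \textit{DGP A} the thresholds are equally spaced, $G=1$ and $\gamma_1=0$. The thresholds are $\vartheta j/M$, $|j|\le M$, in the first dimension and $k/M$, $|k|\le\Lambda M$, in the second. Here $j,k$ are integers, and $\vartheta>0$ and $\Lambda\ge\vartheta+\max_{y\in I^+}|y|$ are fixed. Thus $N$ is of order $M^2$, and $\vartheta$ is the ratio of the two spacings measured in units of the shared covariate.

\begin{theorem}\label{th:equal}
Suppose Assumptions \ref{a:ind}--\ref{a:dens} hold in DGP A, and let $M\to\infty$. If $\vartheta$ is rational, then $W$ is of exact order $M^{-1}$. For Lebesgue almost every $\vartheta$, $W=M^{-4+o(1)}$.
\end{theorem}

A rational ratio causes two losses. Only $O(M)$ of the lines are distinct, and those lines are resonant.

In \textit{DGP B} the two sets of thresholds (before sorting) and the effects $\gamma_z$ are three independent i.i.d.\ samples. They are drawn from fixed densities that are bounded, continuous and positive on $\R$. The draws are made once, for the whole population. They are a way of describing typical parameter values.

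\begin{theorem}\label{th:generic}
Suppose Assumptions \ref{a:ind}--\ref{a:dens} hold in DGP B. If $N\to\infty$, with $M_1,M_2,G$ varying in any manner, then
\[
C^{-1}N^{-2}\le W=O_p\big(N^{-2}\log^3N\big).
\]
\end{theorem}

Typical parameters therefore attain the floor (\ref{eq:floor}) up to logarithms. Categories and covariate cells enter only through the product $N$, so the result covers binary responses with many cells as well as fine scales with a single cell.

The next result drops all $D-1$ exclusive covariates in a model of any dimension.

\begin{theorem}\label{th:D}
Let $D\ge2$ and $x_d\beta_d=v$ for every $d$, where $v$ has support $\R$ and is independent of $\varepsilon$. Suppose all univariate and bivariate marginals of $F$ have bounded densities. Let each dimension have $M$ finite thresholds, drawn independently as in DGP B. Then for every compact cube $Q$, the identified set $\cF$ satisfies
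\[
\sup_{F'\in\cF}\ \sup_{t\in Q}|F'(t)-F(t)|=O_p\big(M^{-2}\log^{5D}M\big).
\]
\end{theorem}

If $F$ has a density bounded away from zero on $Q$, the perturbations behind Theorem \ref{th:main}(a) can be multiplied by cutoffs in the other coordinates. The size is then always at least of order $M^{-4}$, and at least $M^{-1}$ if two dimensions are as in DGP A with rational $\vartheta$. The contrast between resonant and generic thresholds thus holds in every dimension. For $D\ge3$ we have not determined the generic exponent.

\subsection{Estimation}

We now ask whether the bounds are stable under sampling error. As in the second-step simulations of \citet{KM25}, we treat index parameters and thresholds as known.

\begin{assumption}\label{a:sample}
Each value of $z$ has probability at least $1/(CG)$. The conditional densities of $v$ are bounded away from zero on each compact interval. These bounds are uniform in $z$, $n$ and the parameters.
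\end{assumption}

\begin{theorem}\label{th:band}
From an i.i.d.\ sample of size $n$ one can construct a band $[\underline F_n,\overline F_n]$ on $B$, without knowing $\bar f$ or the distribution of the covariates, such that:
\begin{itemize}
\item[(a)] under Assumption \ref{a:ind} alone, and for every $n$, it contains $F$ on all of $B$ with probability at least $1-1/n$;
\item[(b)] under Assumptions \ref{a:ind}--\ref{a:sample}, in DGP B with $n,N\to\infty$,
\[
\sup_{t\in B}\big\{\overline F_n(t)-\underline F_n(t)\big\}=O_p\big((N^{-2}+n^{-1/3})\log^3n\big).
\]
\end{itemize}
\end{theorem}

By (\ref{eq:floor}), no valid band can avoid the first term. That term is dominated once $N\ge n^{1/6}$. For binary responses, what remains is, up to logarithms, the rate that \citet{So01} shows cannot be improved even when the two indices have a positive joint density.

The band inverts linear tests between convex sets of distributions, following \citet{DL91} and \citet{GJN15}. As in \citet{AK18}, coverage is required over a large class and power is directed at a smaller one. The new input is a stable version of the identification bound.

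\section{Conclusion}\label{sec:concl}

With a single shared continuous covariate, the joint error distribution in a lattice model is only partially identified. In the bivariate model, the size of the identified set is governed by how closely the threshold differences follow an arithmetic progression. Generically it falls as the inverse square of the number of lines, so response categories and discrete covariates can substitute for an exclusion restriction. The exact logarithmic factors and constants, the generic exponent for $D\ge3$, and the effect of estimated parameters on the band remain open.

\section*{Appendix}

The constant $C$ may change from line to line and does not depend on the offsets. We use the coordinates $u=t_1$ and $w=t_2-t_1$. Fourier transforms are taken in $u$, with $\hat\phi(\omega)=\int\phi(u)e^{-2\pi i\omega u}du$.

All upper bounds come from one proposition. Let $I'$ and $B'$ be obtained by enlarging $U$ and $I$ by $r$ on each side. Call $h$ \emph{admissible} if it is Lipschitz, has compact support in the interior of $B'$, and satisfies, in the sense of distributions,
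\[
|\partial_1h|\le A,\qquad|\partial_2h|\le A,\qquad\partial_1\partial_2h\ge-A .
\]
Fix a smooth $\zeta\ge0$, supported in the interior of $B'$ and equal to one on a neighborhood of $B$. Suppose $F,F_1,F_2$ have densities bounded by $\bar f$ and $F'$ has the same marginals. Then $F$ and $F'$ are Lipschitz and $\partial_1\partial_2(F'-F)\ge-\bar f$. By the product rule,
\begin{equation}\label{eq:cut}
h=\zeta\cdot(F'-F)\ \text{ is admissible, with $A$ depending only on $\bar f$ and $\zeta$.}
\end{equation}
If $F'$ has a density bounded by $2\bar f$, we may also assume $|\partial_1\partial_2h|\le A$.

Call $\cC$ \emph{$\Delta$-dense} if it meets every closed subinterval of $I^+$ of length $\Delta$. Call it \emph{$\Delta$-irregular} if, in addition, no $\omega\in[1/(4\Delta),\Delta^{-4}]$ is $\Delta$-resonant on any subinterval of $I^+$ of length $64\Delta$. Both properties are preserved when offsets are added.

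\begin{proposition}\label{p:key}
Let $h$ be admissible and let $\cC$ be finite and $\Delta$-dense, with $\Delta\le r/200$. Put $L=\log(2+1/\Delta)$ and
\[
E_2^2=\sum_{c\in\cC}\int h(u,u+c)^2du,\qquad E_\infty=\max_{c\in\cC}\ \sup_u|h(u,u+c)| .
\]
The following hold with $C$ depending only on $A,U,I,r$.
\begin{itemize}
\item[(i)] If $E_2=0$ and $\Delta=\Delta(I^+)$, then $\sup|h|\le C\cR_s(I^+)L^2$ with $s=\Delta$. If also $|\partial_1\partial_2h|\le A$, this holds with $s=0$.
\item[(ii)] If $\cC$ is $\Delta$-irregular, then $\sup|h|\le CL(\Delta^2+\Delta^{-1/2}E_2)$.
\item[(iii)] If $\cC$ is $\Delta$-irregular and no interval of length $64\Delta$ contains more than $L^2$ offsets, then $\sup|h|\le CL^5(\Delta^2+E_\infty)$.
\end{itemize}
\end{proposition}

\textbf{Proof of Proposition \ref{p:key}.} Mollification on a small scale preserves admissibility and the bound on $|\partial_1\partial_2h|$, and converges uniformly. So we may take $h$ smooth, provided we prove (i) for arbitrary $E_2$ with an extra term $C_\cC E_2$. Here $C_\cC$ may depend on $\cC$ but not on $h$, so this term vanishes in the limit. In (ii) and (iii) put $s=\Delta$.

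Let $g(w,u)$, $p(w,u)$ and $\mu(w,u)$ be the values of $h$, $\partial_1h$ and $\partial_1\partial_2h$ at $(u,u+w)$. We write $p(w)$ for the function $p(w,\cdot)$, and similarly for $g$ and $\mu$. These functions vanish for $w\notin I'$. Since $\partial_wp=\mu\ge-A$,
\begin{equation}\label{eq:mono}
p(w,u)\le p(w',u)+A(w'-w)\qquad\text{for }w\le w'.
\end{equation}
Integrating $\partial_1h$ along a horizontal segment gives
\begin{equation}\label{eq:hor}
g(w-\ell,u+\ell)-g(w,u)=\int_0^\ell p(w-y,u+y)\,dy .
\end{equation}
Let $E=\min(\Delta^{-1/2}E_2,E_\infty)$. For $c\in\cC$, the average of $|g(c)|$ over any interval of length at least $\Delta$ is at most $E$.

\emph{Step 1: reduction to increments.} It suffices to prove the stated bounds for
\[
\eta=\sup\Big\{\int_Tp(w):\ w\in\R,\ T\text{ an interval with }|T|\le4\Delta\Big\}.
\]
Indeed, by (\ref{eq:mono}) and (\ref{eq:hor}), raising $t_1$ by at most $4\Delta$ raises $h$ by at most $\eta+C\Delta^2$. Exchanging the coordinates reflects $\cC$ and $I$ and, after enlarging $U$, preserves all hypotheses. So the same bounds apply when $t_2$ is raised.

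Given $t\in B'$, take an offset $c$ within $\Delta$ of $t_2-t_1$, and $u\in[t_1-2\Delta,t_1-\Delta]$ with $|g(c,u)|\le E$. Both coordinates of $t-(u,u+c)$ lie in $[0,3\Delta]$, which bounds $h(t)$ from above. Taking $u\in[t_1+\Delta,t_1+2\Delta]$ bounds it from below.

\emph{Step 2: the mass of $|\mu|$.} For offsets $c<c'=c+\ell$, put $\delta(u)=g(c,u+\ell)-g(c',u)$. By (\ref{eq:mono}) and (\ref{eq:hor}),
\begin{equation}\label{eq:tri}
\int_u^{u+\ell}p(c)\le\delta(u)+A\ell^2,\qquad\int_u^{u+\ell}p(c')\ge\delta(u)-A\ell^2 .
\end{equation}
Suppose $[w,w+\Delta]$ meets $I'$. Choose offsets $c_1<c_2\le w$ and $w+\Delta\le c_3<c_4$, all within $4\Delta$ of $w$, with $\ell=c_2-c_1$ and $\ell'=c_4-c_3$ in $[\Delta,2\Delta]$. Let $\phi$ be any translate of $\Delta^{-1}1_{[0,\ell]}*1_{[0,\ell']}$. It is a positive combination of indicators of intervals of length $\ell'$, and also of intervals of length $\ell$. Thus (\ref{eq:tri}) bounds $\int\phi\,p(c_3)$ from above and $\int\phi\,p(c_2)$ from below, and
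\[
\int_{c_2}^{c_3}\!\!\int\phi\,(\mu+A)=\int\phi\,\{p(c_3)-p(c_2)\}+A(c_3-c_2)\int\phi\le C(\Delta^2+E).
\]
Now $\mu+A\ge0$, and $\phi\ge1/2$ on an interval of length $\Delta$. Hence $|\mu|$ has integral at most $Cm\Delta^2$ over every square of side $\Delta$ in the $(w,u)$ plane, where
\[
m=1+E/\Delta^2 .
\]
Let $k_R(u)=R^{-1}(1+|u|/R)^{-2}$. Summing over squares gives, for $R\ge\Delta$, $\ell>0$ and all $w,u$,
\begin{equation}\label{eq:mass}
\int_w^{w+\ell}\big(k_R*|\mu(y)|\big)(u)\,dy\le Cm(s+\ell)
\end{equation}
with $s=\Delta$. If $|\mu|\le A$, then (\ref{eq:mass}) holds with $s=0$.

\emph{Step 3: a narrow band of frequencies.} Call $\psi$ an \emph{$R$-block} if it is supported in an interval of length $1/R$ and $|\psi^{(j)}|\le CR^j$ for $j=0,1,2$. The inverse Fourier transform of an $R$-block is bounded by $Ck_R$. Let $P_\psi$ denote multiplication of the Fourier transform by $\psi$.

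Transform (\ref{eq:hor}) at $w=c'$ and use $\partial_w\hat p=\hat\mu$. For any $w$ this gives
\begin{equation}\label{eq:four}
\hat p(w)=\frac{2\pi i\omega\,\hat\delta}{e^{2\pi i\omega\ell}-1}
-\int_c^{c'}\frac{e^{2\pi i\omega(c'-y)}-1}{e^{2\pi i\omega\ell}-1}\,\hat\mu(y)\,dy+\int_c^w\hat\mu(y)\,dy .
\end{equation}
Suppose $w,c,c'$ lie in an interval of length $R\ge\Delta$, and $\psi$ is an $R$-block on whose support
\begin{equation}\label{eq:nonres}
\|\omega\ell\|\ge(s+\ell)/(2R).
\end{equation}
Then $|e^{2\pi i\omega\ell}-1|\ge2(s+\ell)/R$ there. It follows that $\psi/(e^{2\pi i\omega\ell}-1)$ is $R/(s+\ell)$ times an $R$-block. The factor $e^{2\pi i\omega(c'-y)}$ translates the kernel by at most $R$, which changes $k_R$ by at most a factor of four. Applying (\ref{eq:mass}) to the two integrals in (\ref{eq:four}), we get
\begin{equation}\label{eq:block}
\sup|P_\psi p(w)|\le CmR+\frac{CR}{s+\ell}\int_{\operatorname{supp}\psi}|\omega\hat\delta(\omega)|\,d\omega .
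\end{equation}

Low frequencies are treated separately. Let $\psi_0$ be a rescaling of a fixed smooth even function with values in $[0,1]$, equal to one for $|\omega|\le1/(8\Delta)$ and to zero for $|\omega|\ge1/(4\Delta)$. For $w\in I'$ choose $c,c'$ within $3\Delta$ of $w$ with $\ell\in[\Delta,2\Delta]$. Then $|\omega\ell|\le1/2$ on the support of $\psi_0$, and the singularities of (\ref{eq:four}) at zero are removable. After multiplication by $\psi_0$, the coefficients of $\hat\mu(y)$ are $\Delta$-blocks, uniformly in $y$, and the coefficient of $\hat\delta$ is $\Delta^{-1}$ times a $\Delta$-block. Since $k_\Delta*|\delta|\le CE$,
\begin{equation}\label{eq:low}
\sup|P_{\psi_0}p(w)|\le Cm\Delta+CE/\Delta\le Cm\Delta .
\end{equation}

\emph{Step 4: resonant frequencies are sparse.} Fix $w\in I'$ and $\Omega\in[\Delta^{-1},2\Delta^{-2}]$. Let $R_i=64\cdot2^i\Delta$ for $0\le i\le q$, where $r/2<R_q\le r$. Let $J_i\subset I^+$ be the interval of length $R_i$ centered at $w$, and let $Z_i$ be the set of frequencies that are $s$-resonant on $J_i$. Write $\cR_s=\cR_s(I^+)$.

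If $\omega,\omega'\in Z_i$, then $\xi=|\omega-\omega'|$ is $s$-resonant on the middle half of $J_i$. That half contains two offsets at a distance $\ell\in[\Delta,2\Delta]$. So if $\xi<1/(4\Delta)$, then $\xi\ell=\|\xi\ell\|\le4\ell/R_i$, that is, $\xi\le4/R_i$. If $\xi\ge1/(4\Delta)$, then in case (i) Definition \ref{d:res} gives $\xi\ge R_i/(2\cR_s)$.

Take a maximal $1/(4\Delta)$-separated subset of $Z_i$ containing zero, and call its points the centers. Every point of $Z_i$ is within $4/R_i$ of a center. In case (i), at most $8\Omega\cR_s/R_i$ nonzero centers lie in $[-2\Omega,2\Omega]$. In case (ii), none does.

For each $i$ take a partition of unity into nonnegative $R_i$-blocks carried by the intervals $[k/(2R_i),(k+2)/(2R_i)]$, $k\in\mathbb Z$. Let $\sigma_i$ be the sum of those blocks whose interval meets $Z_i$. Then
\[
1=\psi_0+(1-\psi_0)\Big\{\sum_{i=0}^q\sigma_0\cdots\sigma_{i-1}(1-\sigma_i)+\sigma_0\cdots\sigma_q\Big\}.
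\]
In each product, expand the last factor into its blocks. All factors take values in $[0,1]$ and the $R_i$ grow geometrically. So the pieces of the $i$th term are $R_i$-blocks, and those of the final term are $R_q$-blocks.

For a piece of the $i$th term, the midpoint of its interval is not in $Z_i$. Some pair of offsets in $J_i$ therefore has $\|\omega\ell\|>(s+\ell)/R_i$ at the midpoint. This implies (\ref{eq:nonres}) on the whole interval, so (\ref{eq:block}) applies. For a piece of the final term, $|p|\le A$ gives $\sup|P_\psi p(w)|\le C\le CmR_q$.

We count the pieces that do not vanish on $[-\Omega,\Omega]$. For $i=0$ there are at most $C\Omega\Delta$. The function $\sigma_{i-1}$ is supported within $5/R_{i-1}<1/(8\Delta)$ of the centers of $Z_{i-1}$, and $1-\psi_0$ removes the part near zero. So in case (i) there are at most $C\Omega\cR_s/R_i$ pieces for $i\ge1$, and at most $C\Omega\cR_s/R_q$ in the final term. Let $\phi$ be integrable with $\hat\phi$ supported in $[-\Omega,\Omega]$. Summing the bounds over the pieces, and using $q\le CL$ and $\Delta^2\le\cR_s$, gives in case (i)
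\begin{equation}\label{eq:one}
\Big|\int\phi\,p(w)\Big|\le\Omega\int|\phi|\cdot\big(C\cR_sL+C_\cC E_2\big).
\end{equation}

In case (ii) only $\psi_0$ and the term $i=0$ occur, and $R_0/(s+\ell)\le64$. These pieces have bounded overlap, and each has $|\hat\delta|^2\le2\sum_{c\in\cC\cap J_0}|\hat g(c)|^2$. Put $E_2(w)^2=\sum_{c\in\cC:\,|c-w|\le32\Delta}\int g(c)^2$. The Cauchy--Schwarz inequality and Plancherel's theorem give
\begin{equation}\label{eq:two}
\Big|\int\phi\,p(w)\Big|\le C\Omega\int|\phi|\cdot\big(\Delta^2+E+\Omega^{1/2}E_2(w)\big).
\end{equation}
Both bounds are trivial for $w\notin I'$.

\emph{Step 5: proof of (i) and (ii).} We use Selberg's minorant \citep[see][]{Va85}. For every bounded interval $T$ and $\Omega>0$, there is an integrable $\phi\le1_T$ such that $\hat\phi$ is supported in $[-\Omega,\Omega]$ and $\int(1_T-\phi)=1/\Omega$.

Fix $w$ and $T$ with $|T|\le4\Delta$. Let $\phi_j$ be this minorant for $\Omega_j=2^j/\Delta$, $0\le j\le j^*$, where $\Delta^{-2}\le\Omega_{j^*}<2\Delta^{-2}$. Since $\int E_2(y)^2dy=64\Delta E_2^2$, we can choose $w_j\in[w+2^j\Delta,w+2^{j+1}\Delta]$ with
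\[
\Omega_j^{1/2}E_2(w_j)\le8\Delta^{-1/2}E_2 .
\]
Put $\phi_{-1}=0$ and $w_{-1}=w$. The function $1_T-\phi_{j-1}$ is nonnegative and has integral at most $4\cdot2^{-j}\Delta$. By (\ref{eq:mono}),
\[
\int(1_T-\phi_{j-1})\,p(w_{j-1})\le C\Delta^2+\int(\phi_j-\phi_{j-1})\,p(w_j)+\int(1_T-\phi_j)\,p(w_j).
\]
Add these inequalities over $j$. There are at most $CL$ of them, and the last remainder is at most $A\Delta^2$. Since $\int|\phi_j-\phi_{j-1}|\le C/\Omega_j$, (\ref{eq:one}) and (\ref{eq:two}) give the bounds on $\eta$ required for (i) and (ii).

\emph{Step 6: proof of (iii).} We have $p=\partial_ug-\partial_2h$ and $\partial_1(\partial_2h)\ge-A$. Comparing the points $(u,u+c)$ and $(u-\ell,u+c)$ therefore gives, for offsets $c<c'=c+\ell$,
\begin{equation}\label{eq:shift}
\int_Tp(c)\le\int_{T-\ell}p(c')+A\ell|T|+4E_\infty .
\end{equation}
Let $w\in I'$ and $K=\lceil C_1L^5\rceil$, with $C_1$ chosen below. Divide $[w,w']$, where $w'=w+64K\Delta$, into $K$ windows of length $64\Delta$. They lie in $I^+$ unless $\Delta$ is bounded away from zero, in which case (iii) is trivial.

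In each window, independently, leave $T$ in place with probability $1/2$. Otherwise choose a pair of offsets in the window uniformly and shift $T$ as in (\ref{eq:shift}). Let $\rho$ be the law of the total shift and $\phi=1_T*\rho$. By (\ref{eq:mono}) and (\ref{eq:shift}),
\[
\int_Tp(w)\le\int\phi\,p(w')+CK(\Delta^2+E_\infty).
\]
For $1/(8\Delta)\le|\omega|\le\Delta^{-4}$, every window has a pair with $\|\omega\ell\|\ge1/64$. This follows from irregularity when $|\omega|\ge1/(4\Delta)$, and otherwise by taking $\ell\in[\Delta,2\Delta]$. A window has at most $L^4$ pairs, and its factor in $|\hat\rho(\omega)|$ is at most the average of $|\cos\pi\omega\ell|$ over them. Hence $|\hat\rho|\le(1-C^{-1}L^{-4})^K\le\Delta^2$ on this range, for large $C_1$.

As $|\hat\phi(\omega)|\le1/|\omega|$, the $L^2$ norm of $\phi-P_{\psi_0}\phi$ is at most $C\Delta^2$. The $L^2$ norm of $p(w')$ is at most $C$. Together with (\ref{eq:low}), this gives $\int\phi\,p(w')\le Cm\Delta^2\le C(\Delta^2+E_\infty)$. $\blacksquare$

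\medskip
\textbf{Proof of Theorem \ref{th:main}.} (a) Suppose $h$ is smooth, is supported in $B$, vanishes on the lines and has $|\partial_1\partial_2h|\le\underline f$. Then $F+h$ belongs to $\cF$ and has a density bounded by $2\bar f$. For an interval $J$, let $\chi_J$ be a rescaling of a fixed smooth cutoff, supported in the interior of $J$ and equal to one on its middle half. Write $\Delta=\Delta(I)$.

First let $J\subset I$ be an open interval of length $\Delta$ without offsets. The function $h=a\chi_J(w)\chi_U(u)$ has $|\partial_1\partial_2h|\le Ca/\Delta^2$. So $W_0\ge C^{-1}\Delta^2$.

Now let $\omega\ge1/(4\Delta)$ be $0$-resonant on $J\subset I$. If $\omega|J|<8$, then $|J|/\omega\le128\Delta^2$ and the first bound suffices. Suppose $\omega|J|\ge8$. Consecutive offsets in $J$ are then at a distance $\ell>1/(2\omega)$, since otherwise $\omega\ell=\|\omega\ell\|\le\ell/|J|$.

Choose numbers $\varphi(c)$, $c\in\cC\cap J$, such that $\omega c+\varphi(c)$ is an integer and consecutive values differ by at most $\ell/|J|$. Join them by rescaled smooth steps and extend by constants. (Take $\varphi=0$ if $J$ contains no offset.) This gives $|\varphi'|\le2/|J|$ and $|\varphi''|\le C\omega/|J|$. With $u_0$ the midpoint of $U$, put
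\[
H(t)=\cos2\pi\{\omega(t_2-u_0)+\varphi(t_2-t_1)\}-\cos2\pi\omega(t_1-u_0).
\]
Then $H$ vanishes on every line with offset in $J$. Also $|H|\le2$, $|\nabla H|\le C\omega$ and $|\partial_1\partial_2H|\le C\omega/|J|$. Hence $h=a\chi_J(w)\chi_U(u)H$ is feasible with $a=C^{-1}|J|/\omega$.

On the middle half of $J$, the function $\omega w+\varphi(w)$ rises by at least three. So it equals an integer plus $1/2$ at some point $w$ there. At that $w$ and $u=u_0$ we have $|h|=2a$. Taking the supremum over $J$ and $\omega$ proves (a).

(b) If $\Delta(I^+)>r/200$, the claim follows from (\ref{eq:range}) and $W\le1$. Otherwise combine (\ref{eq:cut}) with Proposition \ref{p:key}(i). $\blacksquare$

\medskip
\textbf{Proof of Theorem \ref{th:equal}.} By the choice of $\Lambda$, the offsets in $I^+$ are all the numbers $(k-\vartheta j)/M$ in $I^+$ with $|j|\le M$ and $k\in\mathbb Z$.

Let $\vartheta$ be rational with reduced denominator $b$. For large $M$ these offsets are the multiples of $1/(bM)$. The frequency $bM$ is $0$-resonant on $I$, so Theorem \ref{th:main}(a) gives $W\ge C^{-1}/M$. The matching upper bound holds because $F'-F$ is Lipschitz and vanishes on the lines.

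By the Borel--Cantelli lemma, almost every $\vartheta$ has the following property: for each $\epsilon>0$,
\begin{equation}\label{eq:dio}
|b\vartheta-a|\ge C_\epsilon^{-1}b^{-1-\epsilon}\qquad\text{for all integers $a$ and $b\ge1$.}
\end{equation}
Let $a_i/b_i$, $i=1,2,3$, be the consecutive continued fraction convergents with $b_2\le M<b_3$. The errors $b_i\vartheta-a_i$ alternate in sign and are smaller than $1/b_{i+1}$ in absolute value \citep{Kh64}. With (\ref{eq:dio}), this gives
\[
b_i=M^{1+o(1)},\qquad\ell_i:=|b_i\vartheta-a_i|/M=M^{-2+o(1)},\qquad i=1,2,
\]
and $\ell_2<\ell_1$. For $0\le j<b_2$, the number $j\vartheta$ is within $1/b_2$ of $ja_2/b_2$. Hence $\Delta:=\Delta(I^+)\le3/(b_2M)=M^{-2+o(1)}$.

Let $\omega\ge1/(4\Delta)$ be $\Delta$-resonant on $J\subset I^+$. We claim that $|J|/\omega\le M^{-4+o(1)}$, uniformly in $J$ and $\omega$. This is immediate if $\omega>M^4$ or $|J|<4(\Delta+\ell_1)$. Otherwise take an offset within $\Delta$ of the midpoint of $J$. Replace its indices $(j,k)$ by $(j,k)\pm(b_i,a_i)$, with the sign that keeps the first index in $[-M,M]$. This gives another offset in $J$ at distance $\ell_i$. So the nearest integers $n_i$ to $\omega\ell_i$ satisfy
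\[
|\omega\ell_i-n_i|\le(\Delta+\ell_1)/|J|,\qquad0\le n_i\le2\omega\ell_i .
\]
If $n_1=0$, then $\omega|J|\le M^{o(1)}$, and the claim follows from $1/\omega\le4\Delta$. If $n_1\ge1$, put $b=n_1b_2+n_2b_1$ and $a=n_1a_2+n_2a_1$. Then $1\le b\le\omega M^{-1+o(1)}$, and (\ref{eq:dio}) gives
\[
\frac{M^{1-o(1)}}{\omega}\le|b\vartheta-a|=M|n_1\ell_2-n_2\ell_1|\le\frac{2M\ell_1(\Delta+\ell_1)}{|J|}\le\frac{M^{-3+o(1)}}{|J|}.
\]
This proves the claim, so $\cR^*(I^+)\le M^{-4+o(1)}$. Theorem \ref{th:main}(b) and (\ref{eq:floor}) finish the proof. $\blacksquare$

\begin{lemma}\label{l:random}
In DGP B, for each $\epsilon>0$ there are $K$ and $C_0$ with the following property. For all large $N$, with probability at least $1-\epsilon$, the offsets formed from draws in $[-K,K]$ are $\Delta$-irregular for $\Delta=C_0N^{-1}\log N$. The same holds if the offsets are a single sample of size $N$.
\end{lemma}

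\textbf{Proof of Lemma \ref{l:random}.} Absorbing signs, write the offsets as $a+b$. Here $a$ ranges over the largest sample, of size $N_1\ge N^{1/3}$, and $b$ ranges over the $N/N_1$ sums from the other two. For a single sample, take $b=0$.

Call $b$ good if its draws lie in $[-K_0,K_0]$ and no other $b$ is within $4\Delta$ of it. The difference of two differently indexed $b$'s has a bounded density. So a given $b$ violates the second condition with probability at most $C\Delta N/N_1\to0$. By Markov's inequality we can choose $K_0$ so that, for large $N$, at least half of the $b$'s are good with probability at least $1-\epsilon/2$. Condition on such values of the $b$'s, and put $K=2K_0+\max_{y\in I^+}|y|$.

Let $T\subset I^+$ have diameter at most $4\Delta$ and measure at least $\Delta/4$. The sets $T-b$, for good $b$, are disjoint subsets of $[-K,K]$. If $\lambda>0$ bounds the density of $a$ from below there, no $a$ falls in their union with probability at most $\exp(-\lambda N\Delta/8)=N^{-\lambda C_0/8}$.

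Consider subintervals of $I^+$ with endpoints in $(\Delta/2)\mathbb Z$. Apply the last bound to those of length $\Delta/2$, and to the sets
\[
\{y\in J:\ \|\omega y\|\le1/16\},\qquad\{y\in J:\ \|\omega y-1/2\|\le1/16\},
\]
where $J$ is one of length $4\Delta$ and $\omega$ is an integer in $[1/(4\Delta),\Delta^{-4}+1]$. These sets have measure at least $\Delta/4$, because $J$ contains at least $\omega|J|/2$ full periods. There are at most $CN^5$ sets in all. For large $C_0$, each contains an offset with probability tending to one.

In that event the offsets are $\Delta$-dense. Every subinterval of $I^+$ of length $64\Delta$ contains some $J$ as above. Rounding a real $\omega\in[1/(4\Delta),\Delta^{-4}]$ up to an integer, we find $c,c'\in J$ with $\|\omega(c-c')\|\ge3/8-4\Delta>5/64$. This rules out $\Delta$-resonance on the subinterval. $\blacksquare$

\medskip
\textbf{Proof of Theorem \ref{th:generic}.} The lower bound is (\ref{eq:floor}). The upper bound follows from (\ref{eq:cut}), Lemma \ref{l:random} and Proposition \ref{p:key}(ii) with $E_2=0$. $\blacksquare$

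\medskip
\textbf{Proof of Theorem \ref{th:D}.} Let $\alpha^*=O_p(1)$ be the first threshold drawn in dimension $D$. Let $S_d$ be the set of $t\in\R^D$ such that $t_k-t_D+\alpha^*$ is a threshold of dimension $k$ for every $k$ with $d\le k<D$. Every $F'\in\cF$ has the univariate marginals of $F$ and equals $F$ on $S_1$, while $S_D=\R^D$. Let $Q_d$ be $Q$ enlarged by $2(D-d)$ in each direction, and let $\eta_d$ be the supremum of $|F'-F|$ on $S_d\cap Q_d$.

Fix $t\in S_{d+1}\cap Q_{d+1}$. Let $H(u_1,u_2)$ be the value of $F'-F$ after adding $u_2$ to $t_d$ and $u_1$ to all other coordinates of $t$. Then $H$ is the difference between the c.d.f.s, under $F'$ and $F$, of the pair
\[
\Big(\max_{k\ne d}(\varepsilon_k-t_k),\ \varepsilon_d-t_d\Big).
\]
Both c.d.f.s are Lipschitz. Under $F$ the density of the pair is bounded by a sum of $D-1$ bivariate densities. So $\zeta H$ is admissible for $U=I=[-1/2,1/2]$ and $r=1/2$, uniformly in $t$ and $F'$.

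Take as offsets the thresholds of dimension $d$ minus $t_d-t_D+\alpha^*$. On the corresponding lines, and within the support of $\zeta$, the shifted point lies in $S_d\cap Q_d$. Thus $E_\infty\le C\eta_d$.

Apply Lemma \ref{l:random} on a large fixed interval. With arbitrarily high probability, all these translated sets of offsets are $\Delta$-irregular with $\Delta=C_0M^{-1}\log M$. The expected number of thresholds in an interval of length $128\Delta$ is $O(\log M)$. So the counting condition of Proposition \ref{p:key}(iii) holds with probability tending to one, by Chernoff's bound. Therefore $\eta_{d+1}\le CL^5(\Delta^2+\eta_d)$. Since $\eta_1=0$, we get $\eta_D\le CL^{5(D-1)}\Delta^2$. $\blacksquare$

\medskip
\textbf{Proof of Theorem \ref{th:band}.} \emph{Construction.} For each observation $i$, draw a pair $(j,k)$ of finite thresholds uniformly and independently. Put $\tau_i=(\alpha_j^{(1)}-x_{1i}\beta_1,\ \alpha_k^{(2)}-x_{2i}\beta_2)$. The vector
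\[
\xi_i=\big(1\{\varepsilon_{1i}\le\tau_{1i}\},\ 1\{\varepsilon_{2i}\le\tau_{2i}\},\ 1\{\varepsilon_i\le\tau_i\}\big)
\]
is observed. Its mean given $\tau_i$ is $m_F(\tau_i)=(F_1(\tau_{1i}),F_2(\tau_{2i}),F(\tau_i))$. Stack these into $\xi$ and $\mathbf m_F$ in $\R^{3n}$.

Let $t$ range over the points of $n^{-1}\mathbb Z^2$ within distance $2/n$ of $B$. Let $a<a'$ range over $\{0,1/n,\dots,1\}$, and $\kappa$ over $\{1,\dots,n\}$. Pair the null $\mathcal A=\{F':F'(t)\le a\}$ with the alternative $\mathcal B$ of all c.d.f.s whose value at $t$ is at least $a'$ and whose joint and marginal densities are bounded by $\kappa$. Include also the pairs with all inequalities between values reversed. This gives $S\le Cn^5$ pairs of convex sets.

If the images of $\mathcal A$ and $\mathcal B$ under $F'\mapsto\mathbf m_{F'}$ are nonempty and at Euclidean distance $\lambda>0$, choose a unit v
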